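\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amsmath,amssymb}

\begin{document}

\title{On the limits of accelerating the Barzilai-Borwein method by weight-independent quadratic termination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{On the limits of accelerating the Barzilai-Borwein method}
\institute{}
\maketitle

\begin{abstract}
Huang, Dai, Liu and Zhang used an auxiliary vector $q_k$ to make the Barzilai-Borwein (BB) method terminate on two-dimensional strongly convex quadratics. Termination persists when the weight $\Psi(A)$ in their inner products changes between iterations. We determine what such weight-independent mechanisms can achieve on quadratics with $n$ distinct eigenvalues. We consider all stepsize rules, with unlimited memory, that receive the inner products $g_k^T\Psi_k(A)A^jg_k$, $0\le j\le p$, at each iteration. Here $\Psi_k$ is a small random perturbation of $1$, unknown to the rule, which may decay at any geometric rate. If $n>p$, then for almost every spectrum the method almost surely does not terminate, and its $R$-order is at most $\exp(\gamma p/(n-p)^2)$, where $\gamma=1.2952\ldots$. If the inner products of $q_k$ are also received and $n>4p$, the order is at most $2^{1/(n-4p)}$. Conversely, on compact sets of nondegenerate problems and for small enough perturbations, we construct rules that terminate when $n\le p$, and rules that attain both exponents, including their constants, as $p/n\to0$. In this model and for large $n$, the information behind two-dimensional termination by BB stepsizes thus gains a factor of two, whereas $q_k$ gains a factor proportional to $n$. For Rayleigh quotient and Ritz stepsizes, we prove finite-horizon versions of both bounds without any perturbation.
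\end{abstract}

\section{Introduction}\label{intro}
Consider the minimization of the strongly convex quadratic function
\begin{equation}\label{quad}
 f(x)=\frac12x^TAx-b^Tx,\qquad x\in\mathbb{R}^n,
\end{equation}
by the gradient method $x_{k+1}=x_k-\alpha_kg_k$, where $g_k=\nabla f(x_k)$ and $\alpha_k>0$. The gradients satisfy
\begin{equation}\label{grad}
 g_{k+1}=(I-\alpha_kA)g_k,
\end{equation}
so a step removes an eigencomponent exactly when $1/\alpha_k$ equals the corresponding eigenvalue. The steepest descent (SD) method generally zigzags and converges only linearly \cite{akaike}. Barzilai and Borwein \cite{bb} obtained $R$-superlinear convergence in two dimensions with the stepsizes
\[
 \alpha_k^{BB1}=\frac{g_{k-1}^Tg_{k-1}}{g_{k-1}^TAg_{k-1}}
 \qquad\mbox{and}\qquad
 \alpha_k^{BB2}=\frac{g_{k-1}^TAg_{k-1}}{g_{k-1}^TA^2g_{k-1}}.
\]
Their method is $R$-linearly convergent in every dimension \cite{dailiao}. Gu \cite{gu3d} has proved superlinear convergence on open sets in three dimensions, while Li, Jiang and Hong \cite{ljh} have shown that it fails on an open set of problems for every $n\ge4$.

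Yuan \cite{yuan} introduced the idea of designing a stepsize so that the SD method terminates in two dimensions. Huang, Dai, Liu and Zhang \cite{hdlz} carried this idea over to the nonmonotone family
\begin{equation}\label{family}
 \alpha_k=\frac{g_{k-1}^T\Psi(A)g_{k-1}}{g_{k-1}^T\Psi(A)Ag_{k-1}},
\end{equation}
where $\Psi$ is a positive weight function. Their construction has two distinctive features. First, it uses the auxiliary vector $q_k$ defined by
\begin{equation}\label{defq}
 (I-\alpha_{k-1}A)q_k=g_{k-1}.
\end{equation}
Second, termination survives changes of $\Psi$ during the iteration. Later, Huang, Dai and Liu \cite{hdl} obtained two-dimensional termination from the two BB stepsizes alone, without $q_k$. There are also stepsizes with termination in three dimensions \cite{xie}, and limited memory steepest descent (LMSD) terminates when its memory reaches the dimension \cite{fletcher}. Zhou, Gu and Yuan \cite{zgy} relate these constructions through finitely many moments of the gradient.

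Such stepsizes are used in dimensions far above the one in which they terminate, and one would like to know how much they can gain there. The closest earlier work concerns particular methods. Dai and Fletcher \cite{daifletcher} studied the BB and cyclic SD methods through a simplified recurrence for the logarithms of the gradient components. Gu and Du \cite{gudu} extended this model to LMSD. Gu \cite{guritz} proved doubly exponential convergence for methods that reuse $m$ Ritz values cyclically, with exact orders for $n=m+1$ and on open sets for $n\le2m$. He also proved almost-everywhere results in every dimension when the reuse is long enough. We know of no bound on the order that holds over all ways of computing, selecting and reusing the stepsizes, nor of any result that measures the value of $q_k$.

In this paper we give such bounds for mechanisms which, like those of \cite{hdlz,hdl}, do not rely on the weight staying the same. At iteration $k$ the rule receives the numbers $g_k^T\Psi_k(A)A^jg_k$, $0\le j\le p$, where $\Psi_k$ is close to $1$ but is not disclosed. It may apply any measurable formula to everything it has received. The case $p=1$ supplies the stepsizes \eqref{family}, and $p=2$ supplies both BB stepsizes. On compact sets of nondegenerate problems, and for small enough perturbations of the weight, we show that termination can be guaranteed if and only if $n\le p$. For $n>p$, the best $R$-order $\rho^*$ satisfies
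\begin{equation}\label{main1}
 \frac{\gamma p}{n(n+3p)}\le\log\rho^*\le\frac{\gamma p}{(n-p)^2},
 \qquad \gamma:=\max_{u>0}\frac{2u^2}{e^u-1}=1.2952\ldots.
\end{equation}
If the rule also receives the corresponding inner products of $q_k$ and $n>4p$, then
\begin{equation}\label{main2}
 \frac{\log2}{n}\le\log\rho^*\le\frac{\log2}{n-4p}.
\end{equation}
The upper bounds hold for almost every spectrum and almost every choice of weights, so they do not rest on exceptional orbits. The lower bounds hold for all admissible weights.

Some restriction on the information is unavoidable. If $\Psi_k\equiv1$ exactly, then $2n$ moments determine the spectrum, and a rule that stores them terminates. For exact inner products we therefore treat the stepsizes in common use, namely reciprocals of Rayleigh quotients and of Ritz values on Krylov spaces of dimension at most $p$. We prove that the same upper bounds govern any fixed number of such steps, started near an eigenvector, however the steps are selected.

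Section~\ref{secbound} describes the model and proves the upper bounds. Section~\ref{secnew} constructs the rules that match them. Section~\ref{seccomp} compares the resulting orders, and Section~\ref{secclu} concludes.

\section{Derivation of the bounds}\label{secbound}
All quantities below are invariant under rotations, so we take
\[
 A=\mathrm{diag}\{\lambda_1,\ldots,\lambda_n\},\qquad 0<\lambda_1<\cdots<\lambda_n.
\]
We assume that every component $g_0^{(i)}$ is nonzero, and write $\theta_k=1/\alpha_k$. A \emph{box} of spectra is a product $U=J_1\times\cdots\times J_n$ of disjoint compact intervals of positive length in $(0,\infty)$, listed in increasing order. We denote by $\underline\rho$ and $\overline\rho$ the lower and upper limits of
\[
 \bigl(\max\{1,-\log\|g_k\|\}\bigr)^{1/k}\qquad(k\to\infty).
\]
For a convergent run, $\underline\rho$ is the usual $R$-order.

\subsection{Model and motivation}
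Fix an integer $p\ge1$ and numbers $1\ge\delta_0\ge\delta_1\ge\cdots>0$ such that $\log(1/\delta_k)$ is bounded by a polynomial in $k$. For example, $\delta_k=\delta^{k+1}$ is allowed for every $\delta\in(0,1)$. A \emph{sample} of a vector $v$ at iteration $k$ is
\begin{equation}\label{sample}
 y=\bigl(v^T\Psi(A)A^jv\bigr)_{j=0}^p,\qquad
 \Psi(z)=1+\delta_k\sum_{j=0}^p\xi_jz^j,\quad\|\xi\|\le1.
\end{equation}
Each sample has its own vector $\xi$. Any such choice of weights is called \emph{admissible}. The phrase ``almost every choice of weights'' refers to independent vectors $\xi$, uniformly distributed in the unit ball.

\begin{definition}
A rule of class $\mathcal{G}_p$ receives a sample of $g_k$ at iteration $k$. It then chooses $\alpha_k>0$ as a Borel function of all samples received so far. A rule of class $\mathcal{Q}_p$ also receives a sample of $q_k$ at each iteration $k\ge1$, before choosing $\alpha_k$. This sample is set to zero if $I-\alpha_{k-1}A$ is singular.
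\end{definition}

When their inner products are read from samples, the SD and BB1 methods and their cyclic and retarded versions belong to $\mathcal{G}_1$. The adaptive rules ABB and ABBmin1 \cite{frassoldati} and the method of \cite{hdl} belong to $\mathcal{G}_2$. Ritz values on $m$-dimensional Krylov spaces are available in $\mathcal{G}_{2m-1}$. The method ANGR2 of \cite{hdlz}, with $q_k$ given by \eqref{defq}, belongs to $\mathcal{Q}_2$. The stepsizes $\tilde\alpha_k^{BB1}$ and $\tilde\alpha_k^{BB2}$ of that paper are available in $\mathcal{Q}_8$, since $g_k=(I-\alpha_{k-1}A)(I-\alpha_{k-2}A)^2q_{k-1}$.

The following heuristic, in the logarithmic coordinates of \cite{daifletcher}, explains the constant $\gamma$. It is not used in the proofs. Think of $-\log|g_k^{(i)}|$ as the depth of component $i$. If that component is less deep than the $(p+1)$-th largest component by an amount $\ell$, then $\lambda_i$ can be estimated to within about $e^{-2\ell}$. Each use of the estimate adds $2\ell$ to the depth. Suppose that the depths are proportional to $1,\zeta,\ldots,\zeta^{n-1}$. Then $r$ steps move the first component to the end of the queue if $\zeta^n-1=2r(\zeta^p-1)$. With $\zeta=e^{u/n}$ and $p\ll n$, the logarithm of the order is
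\[
 \frac{\log\zeta}{r}\approx\frac{2u^2}{e^u-1}\cdot\frac{p}{n^2}.
\]
We must show that neither a better schedule nor a better formula improves on this.

\subsection{A bound for all schedules}
Let $n>p$ and $B>0$. A \emph{schedule} of length $T$ consists of numbers $d_k^{(i)}$, $0\le k\le T$, $1\le i\le n$, with $d_0^{(i)}\in[B,2B)$. The increments $\Delta_k^{(i)}=d_{k+1}^{(i)}-d_k^{(i)}$ are nonnegative, and for each $k$ at most one of them is positive. Let $h_k$ be the $(p+1)$-th smallest of $d_k^{(1)},\ldots,d_k^{(n)}$, and put
\[
 \ell_k^{(i)}=\max\{0,h_k-d_k^{(i)}\},\qquad
 M_k^{(i)}=\max\{B,\ell_0^{(i)},\ldots,\ell_k^{(i)}\}.
\]
A maximum over the empty set is understood to be zero.

\begin{lemma}[Scheduling bound]\label{lemsched}
Let $\beta\ge2$ and $X=\min_id_T^{(i)}$.

{\rm(a)} If $\Delta_k^{(i)}\le\beta M_k^{(i)}$ for all $i$ and $k<T$, then
\[
 X\le2e^{3n}B\exp\Bigl(\frac{\beta}{2}\cdot\frac{\gamma p\,T}{(n-p)^2}\Bigr).
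\]

{\rm(b)} If $n>4p$ and $\Delta_k^{(i)}\le\beta\bigl(M_k^{(i)}+\max_{l<k}\Delta_l^{(i)}\bigr)$ for all $i$ and $k<T$, then
\[
 X\le2e^{3n}B\,\beta^{T/(n-4p)}.
\]
\end{lemma}
\begin{proof}
We may assume that $Y:=\log(X/(2B))>0$. Let $N_i$ be the number of positive increments of coordinate $i$, so that $\sum_iN_i\le T$. Define
\[
 \Lambda_i=[B,2B)\cup\bigcup_{k\le T}\,[d_k^{(i)},h_k),
\]
where an interval is empty if $d_k^{(i)}\ge h_k$. The connected components of $\Lambda_i$ are half-open intervals, which we call its \emph{pieces}. By construction, $M_k^{(i)}$ is at most the length of some piece whose left endpoint is at most $d_k^{(i)}$.

Each $z\ge2B$ lies in at most $p$ of the sets $\Lambda_i$. Indeed, let $l$ be the first index with $h_l>z$, if there is one. If $z\in[d_k^{(i)},h_k)$, then $k\ge l$ and hence $d_l^{(i)}\le z<h_l$. At most $p$ indices $i$ satisfy this. Writing $\sigma_i=\int_{\Lambda_i\cap[B,X)}dz/z$, we obtain
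\begin{equation}\label{budget}
 \sum_i\sigma_i\le pY+n\log2,\qquad
 \sum_i\int_{[2B,X)\setminus\Lambda_i}\frac{dz}{z}\ge(n-p)Y.
\end{equation}

(a) Fix $i$. List from left to right the pieces $[a_t,b_t)$, $1\le t\le\tau$, that have $a_t<X$ and are longer than all pieces to their left. Put $a_{\tau+1}=X$, and define $L(z)=b_t-a_t$ on $[a_t,a_{t+1})$. The function $L$ is nondecreasing on $[B,X)$, and an increment starting from $z<X$ is at most $\beta L(z)$. The increments cover $[2B,X)$, so
\[
 N_i\ge\int_{2B}^X\frac{dz}{\beta L(z)}.
\]
For each $t$ with $b_t<X$, let $s_t=\log(b_t/a_t)$ and $u_t=\log(a_{t+1}/b_t)$. The interval $[b_t,a_{t+1})$ contributes to this integral
\[
 \frac{a_{t+1}-b_t}{\beta(b_t-a_t)}
 =\frac{e^{u_t}-1}{\beta(1-e^{-s_t})}
 \ge\frac{2}{\beta\gamma}\cdot\frac{u_t^2}{s_t}.
\]
These intervals cover $[2B,X)\setminus\Lambda_i$, and $\sum_ts_t\le\sigma_i$. We sum over $t$ and $i$, and use the Cauchy--Schwarz inequality and \eqref{budget}:
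\[
 T\ge\frac{2}{\beta\gamma}\cdot\frac{(n-p)^2Y^2}{pY+n\log2}
 \ge\frac{2(n-p)^2}{\beta\gamma p}\,(Y-n).
\]
This gives (a).

(b) Fix $i$. If $X\in\Lambda_i$, let $X_i$ be the left endpoint of the piece containing $X$. Otherwise let $X_i=X$. Now let $[a_t,b_t)$ denote all the pieces with $a_t<X_i$. They lie in $[B,X_i)$, and
\begin{equation}\label{split}
 \sum_t\log(b_t/a_t)+\log(X/X_i)=\sigma_i.
\end{equation}
Let $z_0<\cdots<z_{N_i}$ be the values taken by coordinate $i$. Let $N$ be the first index with $z_N\ge X_i$, and $\nu_t$ the first index with $z_{\nu_t}\ge a_t$. For $j<N$, the hypothesis gives
\[
 z_{j+1}-z_j\le\beta\sum_{t:\,\nu_t\le j}(b_t-a_t)+\beta\max_{l<j}(z_{l+1}-z_l).
\]
By induction on $j$,
\[
 z_{j+1}-z_j\le\sum_{t:\,\nu_t\le j}(b_t-a_t)(\beta+\cdots+\beta^{j+1-\nu_t})
 \le2\sum_{t:\,\nu_t\le j}(b_t-a_t)\beta^{j+1-\nu_t}.
\]
We add these inequalities and use $b_t-a_t\le(b_t/a_t-1)z_{\nu_t}$. For $j\le N$ this yields
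\[
 \beta^{-j}z_j\le2B+\sum_{t:\,\nu_t<j}4(b_t/a_t-1)\,\beta^{-\nu_t}z_{\nu_t}.
\]
The discrete Gronwall inequality now gives
\[
 \beta^{-N}X_i\le2B\prod_t\bigl(1+4(b_t/a_t-1)\bigr)\le2B\prod_t(b_t/a_t)^4.
\]
With \eqref{split}, it follows that $Y\le N_i\log\beta+4\sigma_i$. Summing over $i$ and using \eqref{budget}, we find $(n-4p)Y\le T\log\beta+4n\log2$. This gives (b). \qed
\end{proof}

\subsection{Ritz stepsizes with exact inner products}
In this subsection there is no perturbation. Fix a finite set of positive weight functions $\Psi$, for example $\{1,z\}$. We call $\alpha_k$ a \emph{Ritz stepsize of order at most $p$} if $\theta_k$ is a Ritz value of $A$ on
\[
 \mathrm{span}\{v,Av,\ldots,A^{m-1}v\},\qquad v=\Psi(A)^{1/2}g_l,
\]
for some $m\le p$, some $l\le k$ and some $\Psi$ in the set. For $m=1$ this is a Rayleigh quotient. The choices may be made with full knowledge of the problem.

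\begin{theorem}[Ritz stepsizes]\label{thritz}
Fix $A$ with $n>p$. Let $a_1,\ldots,a_n\in(0,1)$ be linearly independent over $\mathbb{Q}$, and let $g_0^{(i)}=\varepsilon^{a_i}$. If all stepsizes are Ritz stepsizes of order at most $p$, then for every $T$,
\[
 \limsup_{\varepsilon\to0}\frac{\log\|g_T\|}{\log\varepsilon}
 \le2e^{3n}\exp\Bigl(\frac{\gamma p\,T}{(n-p)^2}\Bigr).
\]
If the vectors $v=\Psi(A)^{1/2}q_l$, $1\le l\le k$, are also allowed and $n>4p$, the same holds with right-hand side $2e^{3n}\,2^{T/(n-4p)}$.
\end{theorem}
\begin{proof}
Number the Ritz values in increasing order. There are finitely many sequences of $T$ choices, so it suffices to treat one that is independent of $\varepsilon$. We write $\asymp$ for equality up to factors bounded above and away from zero as $\varepsilon\to0$. Let $Z=\mathbb{Z}a_1+\cdots+\mathbb{Z}a_n$. We show by induction that
\[
 |g_k^{(i)}|\asymp\varepsilon^{d_k^{(i)}},\qquad d_k^{(i)}\in a_i+2Z.
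\]
Suppose that this holds up to index $k$, and define $h_l$, $\ell_l^{(i)}$ and $\Delta_l^{(i)}$ as above. The vector $v$ chosen at step $k$ has $w_j:=(v^{(j)})^2\asymp\varepsilon^{2c_j}$. Here $c_j=d_l^{(j)}$ if $v$ comes from $g_l$, and $c_j=d_l^{(j)}-\Delta_l^{(j)}$ if it comes from $q_{l+1}$. In both cases $c_j\in a_j+2Z$, so the $c_j$ are distinct.

By Heine's formula \cite[Sect.~2.2]{szego}, the Ritz values are the zeros of
\[
 P(z)=\frac{\sum_{|S|=m}W_S\prod_{j\in S}(z-\lambda_j)}{\sum_{|S|=m}W_S},
 \qquad
 W_S=\prod_{j\in S}w_j\prod_{j,j'\in S,\ j<j'}(\lambda_j-\lambda_{j'})^2.
\]
Let $S_0$ index the $m$ smallest $c_j$, and let $c_*$ be the next smallest value. The term $S_0$ dominates, so $P(z)\to\prod_{j\in S_0}(z-\lambda_j)$. Hence $\theta_k\to\lambda_i$ for some $i\in S_0$.

Only sets that omit $i$ contribute to the numerator of $P(\lambda_i)$. Since the $c_j$ are distinct, exactly one of them dominates, namely the set obtained from $S_0$ by replacing $i$ with the index of $c_*$. Therefore
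\[
 |\theta_k-\lambda_i|\asymp|P(\lambda_i)|\asymp\varepsilon^{2(c_*-c_i)}.
\]
Thus $\Delta_k^{(i)}=2(c_*-c_i)\in2Z$ and the other increments vanish, which completes the induction.

Since $m\le p$, we have $c_*\le h_l$. So $\Delta_k^{(i)}\le2\ell_l^{(i)}$ if $v$ comes from $g_l$, and $\Delta_k^{(i)}\le2(\ell_l^{(i)}+\Delta_l^{(i)})$ if it comes from $q_{l+1}$. Apply Lemma~\ref{lemsched} to the schedule $1+d_k^{(i)}$ with $B=1$ and $\beta=2$. \qed
\end{proof}

\begin{remark}
With an initial SD step, the first part of Theorem~\ref{thritz} covers the BB, ABB, ABBmin1, cyclic SD and cyclic BB methods with $p=1$. It covers LMSD with memory $p$, however its Ritz values are ordered and reused. The second part covers ANGR2 with $p=1$.
\end{remark}

\subsection{Arbitrary rules}
A general rule may combine many samples so as to cancel the errors of its estimates. We show that the uncertainty in the weights prevents this.

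Let $n>p$ and fix a box $U$. In the next two lemmas, $C$ denotes constants that depend only on $U$ and $p$. For $w\in(0,\infty)^n$, let $w_*$ be its $(p+1)$-th largest entry, and put
\[
 \pi(z)=(1,z,\ldots,z^p)^T,\qquad
 H(\lambda,w)=\sum_{j=1}^nw_j\pi(\lambda_j)\pi(\lambda_j)^T.
\]
With $w_j(v)=(v^{(j)})^2$, the sample \eqref{sample} equals $H(\lambda,w(v))\,c$, where $c$ is the coefficient vector of $\Psi$.

\begin{lemma}[Moving one eigenvalue]\label{lemhankel}
Let $\lambda,\lambda'\in U$. Suppose that $(\lambda,w)$ and $(\lambda',w')$ differ only at index $i$, and that $w_i'\le2w_i$. Then $H=H(\lambda,w)$ and $H'=H(\lambda',w')$ satisfy
\[
 \|H^{-1}H'-I\|\le C\Bigl(\Bigl|\frac{w_i'}{w_i}-1\Bigr|
 +|\lambda_i'-\lambda_i|\max\Bigl\{1,\frac{w_i}{w_*}\Bigr\}\Bigr).
\]
\end{lemma}
\begin{proof}
The Vandermonde matrices on $p+1$ of the nodes have uniformly bounded inverses. Keeping only the $p+1$ largest weights in $H$, we obtain $\|H^{-1}\|\le C/w_*$.

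The vector $w_iH^{-1}\pi(\lambda_i)$ holds the coefficients of the weighted least squares polynomial of degree at most $p$ for the data $1$ at $\lambda_i$ and $0$ at the other nodes. By Cramer's rule and the Cauchy--Binet formula, this polynomial is a convex combination of the interpolants of these data on the subsets of $p+1$ nodes; see \cite{bental}. Hence $\|w_iH^{-1}\pi(\lambda_i)\|\le C$ for all $w$. The lemma follows by applying these two bounds to
\[
 H'-H=w_i\pi(\lambda_i)\Bigl[\frac{w_i'}{w_i}\pi(\lambda_i')-\pi(\lambda_i)\Bigr]^T
 +w_i'\bigl[\pi(\lambda_i')-\pi(\lambda_i)\bigr]\pi(\lambda_i')^T.
\]
\qed
\end{proof}

Let $R_k^{(i)}$ be the minimum of $1$ and the ratios $w_*(v)/w_i(v)$ over all vectors $v$ sampled at iterations $0,\ldots,k$.

\begin{lemma}[Resolution limit]\label{lemres}
Fix $g_0$ and a rule in $\mathcal{G}_p$ or $\mathcal{Q}_p$. For almost every $\lambda\in U$ and almost every choice of weights, no $\theta_k$ is an eigenvalue, and there is a polynomial $b$ such that
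\[
 |\theta_k-\lambda_i|\ge e^{-b(k)}R_k^{(i)}\qquad\mbox{for all $k$ and $i$.}
\]
\end{lemma}
\begin{proof}
Let $\lambda$ be uniform on $U$ and independent of the weights. Fix $k$ and $i$. Assume inductively that, almost surely, none of $\theta_0,\ldots,\theta_{k-1}$ is an eigenvalue. Condition on the $\lambda_j$ with $j\ne i$, and write $t=\lambda_i$. Let $\mathbf{y}=(y_1,\ldots,y_N)$, $N\le2k+1$, be the samples received up to iteration $k$. The stepsizes $\alpha_0,\ldots,\alpha_k$ are functions of $\mathbf{y}$.

We have $y_s=H_sc_s$, where the positive definite matrix $H_s$ is determined by $t$ and the earlier samples. The vector $c_s$ is independent of these. It has the uniform density $\varphi_s$ on a ball with centre $(1,0,\ldots,0)^T$ and radius between $\delta_k$ and $1$. Hence $(t,\mathbf{y})$ has the density
\[
 \varphi(t,\mathbf{y})=\frac{1}{|J_i|}\prod_{s=1}^N\frac{\varphi_s(H_s^{-1}y_s)}{\det H_s}.
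\]
We set $\varphi=0$ if $t\notin J_i$ or if some $\theta_l$ with $l<k$ is an eigenvalue. The existence of this density shows that $\theta_k\ne t$ almost surely, which continues the induction.

Put
\[
 D=\min\bigl\{R_k^{(i)},|\theta_0-t|,\ldots,|\theta_{k-1}-t|\bigr\},\qquad
 \epsilon=(k+2)^{-3},\qquad \sigma=\frac{c_0\epsilon\delta_k}{k+2},
\]
where $c_0\in(0,1)$ is a small constant depending only on $U$ and $p$. Let $E$ be the event that $t$ is at distance at least $\epsilon$ from the endpoints of $J_i$ and that all $N$ vectors $\xi$ have norm at most $1-\epsilon$. Both $D$ and $E$ are determined by $(t,\mathbf{y})$, and $\mathbb{P}(E^c)\le C(k+1)\epsilon$. We claim that
\begin{equation}\label{flat}
 \varphi(t,\mathbf{y})\le2\varphi(t',\mathbf{y})
 \qquad\mbox{if $(t,\mathbf{y})\in E$ and $|t'-t|\le\sigma D$.}
\end{equation}

Indeed, $t'\in J_i$. For fixed $\mathbf{y}$, only the $i$-th component of a sampled vector depends on $t$. It equals $g_0^{(i)}$ times a product of at most $k$ factors $(1-\alpha_lt)^{\pm1}$ with $l<k$. Each ratio $(1-\alpha_lt')/(1-\alpha_lt)$ is within $\sigma$ of $1$. Since also $D\le R_k^{(i)}$, Lemma~\ref{lemhankel} shows that the matrices $H_s'$ belonging to $(t',\mathbf{y})$ satisfy
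\[
 \|H_s^{-1}H_s'-I\|\le C(k+1)\sigma\le Cc_0\epsilon\delta_k.
\]
For small $c_0$, it follows that $\det H_s'\le(1+\epsilon)\det H_s$ and $\|(H_s')^{-1}y_s-c_s\|\le\epsilon\delta_k$. By the definition of $E$, the vector $(H_s')^{-1}y_s$ stays in the support of $\varphi_s$. As $(1+\epsilon)^N\le2$, this proves \eqref{flat}.

Let $F$ be the event $|\theta_k-t|\le\epsilon\sigma D$. On $E\cap F$ we may apply \eqref{flat} with $t'=\theta_k+(t-\theta_k)/\epsilon$. Since $\theta_k$ depends only on $\mathbf{y}$, a change of variables gives
\[
 \mathbb{P}(E\cap F)\le2\iint\varphi\bigl(\theta_k+(t-\theta_k)/\epsilon,\mathbf{y}\bigr)\,dt\,d\mathbf{y}=2\epsilon.
\]
Thus $\mathbb{P}(F)\le C(k+2)^{-2}$, uniformly in the conditioning. Put $\eta_k=\epsilon\sigma=c_0\delta_k(k+2)^{-7}$. By the Borel--Cantelli lemma, almost surely
\[
 |\theta_k-\lambda_i|>\eta_k\min\bigl\{R_k^{(i)},|\theta_0-\lambda_i|,\ldots,|\theta_{k-1}-\lambda_i|\bigr\}
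\]
for all $i$ and all large $k$. Since $R_k^{(i)}$ is nonincreasing in $k$, induction gives $|\theta_k-\lambda_i|\ge c_1\eta_0\cdots\eta_kR_k^{(i)}$ for all $k$, where $c_1\in(0,1]$ depends on the outcome. Finally, $\sum_{l\le k}\log(1/\eta_l)$ is bounded by a polynomial in $k$. \qed
\end{proof}

\begin{theorem}[Arbitrary rules]\label{thmain}
Let $n>p$. Fix $g_0$ and a rule in $\mathcal{G}_p$ or $\mathcal{Q}_p$. For almost every spectrum and almost every choice of weights, no component of any $g_k$ vanishes. Moreover,
\[
 \log\overline\rho\le
 \begin{cases}
  \gamma p/(n-p)^2,&\mbox{if the rule is in $\mathcal{G}_p$;}\\
  (\log2)/(n-4p),&\mbox{if the rule is in $\mathcal{Q}_p$ and $n>4p$.}
 \end{cases}
\]
\end{theorem}
\begin{proof}
Countably many boxes cover all spectra, so we fix an outcome for which Lemma~\ref{lemres} holds. The first assertion is part of that lemma. Choose $r_0\in(0,1]$ smaller than half of every spectral gap, and put
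\[
 \Delta_k^{(i)}=\max\bigl\{0,\log(r_0/|\theta_k-\lambda_i|)\bigr\}.
\]
For each $k$ at most one of these numbers is positive. The ratio of $\max\{|\theta-\lambda_i|,r_0\}$ to $\max\{\theta,1\}$ is bounded above and away from zero for $\theta>0$. Hence
\begin{equation}\label{factor}
 \log|1-\alpha_k\lambda_i|=\log\max\{1,\alpha_k\}-\Delta_k^{(i)}+O(1).
\end{equation}
The first term on the right is nonnegative and independent of $i$.

Fix $T$ and $\beta>2$, and consider the schedule $d_k^{(i)}=B+\sum_{l<k}\Delta_l^{(i)}$. The numbers $\ell_k^{(i)}$ do not depend on $B$, which we choose below. By \eqref{grad} and \eqref{factor},
\[
 \log\frac{w_i(g_l)}{w_*(g_l)}\le2\ell_l^{(i)}+O(l+1).
\]
For $q_{l+1}$, the role of $d_l^{(j)}$ is played by $d_l^{(j)}-\Delta_l^{(j)}$. The $(p+1)$-th smallest of these numbers is at most $h_l$, so
\[
 \log\frac{w_i(q_{l+1})}{w_*(q_{l+1})}\le2\ell_l^{(i)}+2\Delta_l^{(i)}+O(l+1).
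\]
Lemma~\ref{lemres} therefore provides $b_T\ge1$, bounded by a polynomial in $T$, such that for $k<T$,
\[
 \Delta_k^{(i)}\le b_T+2\max_{l\le k}\ell_l^{(i)}
\]
in class $\mathcal{G}_p$. In class $\mathcal{Q}_p$ the term $2\max_{l<k}\Delta_l^{(i)}$ is added on the right.

With $B=b_T/(\beta-2)$, the hypothesis of part (a) or part (b) of Lemma~\ref{lemsched}, respectively, is satisfied. By \eqref{factor}, $-\log\|g_T\|\le\min_id_T^{(i)}+O(T+1)$. We apply the lemma, take $T$-th roots, let $T\to\infty$, and then let $\beta\downarrow2$. \qed
\end{proof}

\section{New methods}\label{secnew}
We now construct rules that work for all admissible weights. They are designed to show sharpness in exact arithmetic, and we make no claim about their practical efficiency.

Fix a box $U$ and a nonempty compact set $K$ of initial gradients without zero components. Both are known to the rule. We take $\delta_0$ so small that every admissible weight lies between $1/2$ and $2$ on the intervals $J_i$. Constants, including those in $O(\cdot)$, depend only on $U$, $K$ and $p$. Put
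\[
 \bar\alpha=\frac{1}{2\max J_n},\qquad \tau_i=(1-\bar\alpha\lambda_i)^2.
\]
The numbers $\tau_i$ are positive and distinct. If $P$ is a polynomial of degree at most $p$ with coefficients $P_j$, and $y$ is a sample of $v$, the rule can compute
\begin{equation}\label{pair}
 \langle P,y\rangle:=\sum_jP_jy_j=\sum_{i=1}^n\Psi(\lambda_i)(v^{(i)})^2P(\lambda_i).
\end{equation}

\subsection{Finite termination}

\begin{theorem}[Finite termination]\label{thterm}
If $n\le p$ and $\delta_0$ is small enough, some rule in $\mathcal{G}_p$ gives $g_{2n-1}=0$ for all $\lambda\in U$, $g_0\in K$ and all admissible weights.
\end{theorem}
\begin{proof}
Take $n-1$ steps with stepsize $\bar\alpha$. Let $y_0,\ldots,y_{n-1}$ be the samples received, with weights $\Psi_0,\ldots,\Psi_{n-1}$. For small $\delta_0$, the matrix $(\Psi_l(\lambda_i)\tau_i^l)$ is uniformly close to a Vandermonde matrix and hence nonsingular. By \eqref{pair}, the characteristic polynomial of $A$ is the only monic polynomial $P$ of degree $n$ with $\langle P,y_l\rangle=0$ for all $l$. The rule computes it and uses the reciprocals of its zeros as the next $n$ stepsizes. \qed
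\end{proof}

This is Prony's classical method applied to several samples. For $n=p=2$ it gives the stepsize of \cite{hdl}; related matrix pencils are studied in \cite{zgy}.

\subsection{Methods using only gradients}
Call $\mu$ a \emph{$d$-accurate} estimate of $\lambda_i$ if $|\mu-\lambda_i|\le e^{-d}/2$.

\begin{lemma}[Initial estimates]\label{lemstart}
Let $d>0$. If $\delta_0$ is small enough, then $2n-1$ steps with stepsize $\bar\alpha$ yield $d$-accurate estimates of all eigenvalues, for all $\lambda\in U$, $g_0\in K$ and all admissible weights.
\end{lemma}
\begin{proof}
The first entries of the gradient samples are within $O(\delta_0)$ of the sums $\sum_i(g_0^{(i)})^2\tau_i^l$, $0\le l<2n$. Two measures with $n$ atoms and the same first $2n$ moments coincide. So these sums determine $\lambda$ and the squares $(g_0^{(i)})^2$. By compactness, the inverse map is uniformly continuous. It suffices to select the best-fitting point from a sufficiently fine finite subset of $U\times K$. \qed
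\end{proof}

Given a $d$-accurate estimate $\mu$ of $\lambda_i$, to \emph{push $i$ by $d$} means to take the step with $\theta_k=\mu+e^{-d}$. Then
\[
 e^{-d}/2\le|\theta_k-\lambda_i|\le3e^{-d}/2.
\]
If $d$ exceeds a suitable constant, the step multiplies $|g^{(i)}|$ by $e^{-d+O(1)}$ and the modulus of every other component by $e^{O(1)}$. Define the \emph{depth} of $i$ as the sum of the amounts by which it has been pushed. After the initial phase of Lemma~\ref{lemstart} and $N$ such pushes,
\begin{equation}\label{depth}
 \log|g^{(i)}|=-(\mbox{depth of }i)+O(N+1).
\end{equation}

\begin{theorem}[Attainable order]\label{thG}
If $n>p$ and $\delta_0$ is small enough, some rule in $\mathcal{G}_p$ satisfies
\[
 \log\underline\rho\ge\frac{\gamma p}{n(n+3p)}
\]
for all $\lambda\in U$, $g_0\in K$ and all admissible weights.
\end{theorem}
\begin{proof}
Split the indices into $G=\lceil n/p\rceil\ge2$ nonempty groups $I_0,\ldots,I_{G-1}$ of size at most $p$, and read the subscripts modulo $G$. Let $u_*=1.5936\ldots$ be the maximizer in \eqref{main1}, and put
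\[
 \zeta=e^{u_*/G},\qquad
 r=\Bigl\lfloor\frac{\zeta^G-1}{2(\zeta-1)}\Bigr\rfloor+1,\qquad
 \chi=\frac{\zeta^G-1}{r},\qquad
 \omega=\chi\zeta^{-G}.
\]
Then $\chi<2(\zeta-1)$ and $0<\omega<\min\{1,\zeta^G-1\}$. Let $s_t=S\zeta^t$, where $S$ is a large constant.

The rule first obtains $s_G$-accurate estimates by Lemma~\ref{lemstart}. It pushes each member of $I_j$ by $s_j$, for $0\le j<G$. It then runs stages $t=0,1,2,\ldots$. With $I_t=\{i_1<\cdots<i_m\}$, stage $t$ is as follows.
\begin{enumerate}
\item For $l=1,\ldots,m$, record the sample $y_l$ of the current gradient, and then push $i_l$ by $\omega s_t$.
\item Find the monic polynomial $P$ of degree $m$ with $\langle P,y_l\rangle=0$ for $l=1,\ldots,m$. Store its zeros, in increasing order, as the new estimates of $\lambda_{i_1},\ldots,\lambda_{i_m}$.
\item Push each member of $I_t$ exactly $r$ times by $(\zeta^G-1-\omega)s_t/r$.
\end{enumerate}
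We claim that at the start of stage $t$, for $0\le j<G$, the members of $I_{t+j}$ have depth $s_{t+j}$ and $\omega s_{t+j}$-accurate estimates. This holds for $t=0$. Assume it for $t$. Then the pushes in step 1 are legitimate, and $O(t+1)$ pushes have been made so far.

To analyze step 2, write $P(z)=\prod_{i\in I_t}(z-\lambda_i)+Q(z)$ with $\deg Q<m$. Take $\mathbf{x}=(Q(\lambda_{i_j}))_{j=1}^m$ as the unknown. By interpolation, the coefficients of $Q$ are $O(\|\mathbf{x}\|)$. When $y_l$ is recorded, the indices $i_l,\ldots,i_m$ have depth $s_t$, the indices $i_1,\ldots,i_{l-1}$ have depth $(1+\omega)s_t$, and all others have depth at least $\zeta s_t$.

Multiply the equations of step 2 by $e^{2s_t}$. By \eqref{pair} and \eqref{depth}, they take the form $(\Omega+E)\mathbf{x}=\mathbf{r}$. The matrix $\Omega$ is upper triangular, and its entries on and above the diagonal are $e^{O(t+1)}$. With a constant $C$ independent of $S$ and $t$,
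\begin{gather*}
 \|\Omega^{-1}\|\le e^{C(t+1)},\qquad
 \|E\|\le e^{C(t+1)-2\min\{\omega,\zeta-1\}s_t},\\
 \|\mathbf{r}\|\le e^{C(t+1)-2(\zeta-1)s_t}.
\end{gather*}
By increasing $S$, we can make $s_t/(t+1)$ as large as we wish, uniformly in $t$. The system then has a unique solution, and $\|\mathbf{x}\|\le2e^{2C(t+1)-2(\zeta-1)s_t}$. The eigenvalues are uniformly separated, so $P$ has $m$ simple real zeros within $O(\|\mathbf{x}\|)$ of the $\lambda_{i_j}$. Since $\chi<2(\zeta-1)$, these zeros are $\chi s_t$-accurate for large $S$.

Hence the pushes in step 3 are legitimate, and they bring the depth of the group to $\zeta^Gs_t=s_{t+G}$. As $\chi s_t=\omega s_{t+G}$, the claim holds for $t+1$.

During stage $t$, \eqref{depth} gives $-\log\|g_k\|\ge s_t-O(t+1)$. Any $G$ consecutive stages take $n(r+1)$ iterations and multiply $s_t$ by $e^{u_*}$. From $\zeta-1\ge u_*/G$ and $e^{u_*}-1=2u_*^2/\gamma$ we get $r\le Gu_*/\gamma+1$. Since $\gamma<u_*$ and $G\le n/p+1$,
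\[
 \log\underline\rho\ge\frac{u_*}{n(r+1)}\ge\frac{\gamma}{n(G+2)}\ge\frac{\gamma p}{n(n+3p)}.
\]
\qed
\end{proof}

\subsection{Methods using the auxiliary vector}
The preceding rule can improve an estimate only after it has suppressed nearly all the other components. The vector $q_{k+1}$ removes this need. It results from one step of inverse iteration with shift $\theta_k$, and so it amplifies the component that has just been pushed. The next rule interleaves $n$ processes of Rayleigh quotient type. Its update is the quotient $1/\hat\alpha_{k+1}$ of \cite{hdlz}, up to the choice of weight.

\begin{theorem}[Attainable order with $q_k$]\label{thQ}
If $\delta_0$ is small enough, then for every $p\ge1$ some rule in $\mathcal{Q}_p$ satisfies $\underline\rho\ge2^{1/n}$ for all $\lambda\in U$, $g_0\in K$ and all admissible weights. As before, the threshold for $\delta_0$ depends on $U$, $K$ and $p$.
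\end{theorem}
\begin{proof}
Let $s_t=S(2^t+t+2)$ with $S$ large, and obtain $s_0$-accurate estimates by Lemma~\ref{lemstart}. In sweep $t=0,1,\ldots$, push $i=1,\ldots,n$ in turn by $s_t$. If $i$ is pushed at iteration $k$, replace its estimate by
\[
 \mu=\frac{q_{k+1}^T\Psi(A)Aq_{k+1}}{q_{k+1}^T\Psi(A)q_{k+1}},
\]
which is read from the next sample of the auxiliary vector.

Just before this push, $i$ has the least depth. By \eqref{defq} and \eqref{depth},
\[
 |q_{k+1}^{(j)}|\le e^{-s_t+O(t+1)}|q_{k+1}^{(i)}|\qquad(j\ne i).
\]
Hence $|\mu-\lambda_i|\le e^{-2s_t+C(t+1)}$, with $C$ independent of $S$. Since $2s_t-s_{t+1}=S(t+1)$, the new estimate is $s_{t+1}$-accurate once $S\ge C+1$. By induction all pushes are legitimate. During sweep $t+1$ we have $-\log\|g_k\|\ge S2^t-O(t+1)$, and each sweep takes $n$ iterations. \qed
\end{proof}

\begin{remark}
In Theorems~\ref{thG} and~\ref{thQ}, only the initial estimates require weights very close to $1$. After that phase, arbitrary weights between $1/2$ and $2$ are tolerated.
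\end{remark}

\section{Comparison of the orders}\label{seccomp}
For a class $\mathcal{C}$ of rules, let $\rho^*(\mathcal{C})$ be the supremum of the values $\rho$ for which some rule in $\mathcal{C}$ has $\underline\rho\ge\rho$ for all $\lambda\in U$, $g_0\in K$ and all admissible weights. Theorems~\ref{thmain}--\ref{thQ} give the following.

\begin{corollary}
Fix $U$, $K$ and $p$, and let $\delta_0$ be small enough. In each of $\mathcal{G}_p$ and $\mathcal{Q}_p$, finite termination can be guaranteed if and only if $n\le p$. The order $\rho^*(\mathcal{G}_p)$ satisfies \eqref{main1} for $n>p$, and $\rho^*(\mathcal{Q}_p)$ satisfies \eqref{main2} for $n>4p$. In particular, for $n\ge5p$,
\[
 \log\rho^*(\mathcal{G}_p)=\frac{\gamma p}{n^2}\bigl(1+O(p/n)\bigr),\qquad
 \log\rho^*(\mathcal{Q}_p)=\frac{\log2}{n}\bigl(1+O(p/n)\bigr),
\]
with absolute implied constants.
\end{corollary}

The quantity $\log2/\log\rho^*$ is the asymptotic number of iterations needed to double the number of correct digits. Table~\ref{tab} evaluates our bounds on it for $n=100$.

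\begin{table}[ht]
\caption{Proved bounds on $\log2/\log\rho^*$ for $n=100$}\label{tab}
\centering
\begin{tabular}{|c|l|r|r|}
\hline
Class & Stepsizes supplied at each iteration & At least & At most\\
\hline
$\mathcal{G}_1$ & one BB stepsize & 5245 & 5513\\
$\mathcal{G}_2$ & both BB stepsizes & 2569 & 2837\\
$\mathcal{Q}_2$ & both, and the same quotients of $q_k$ & 92 & 100\\
\hline
\end{tabular}
\end{table}

These figures count gradient iterations only. For a general Hessian, computing $q_k$ requires a shifted linear solve, as noted in \cite{hdlz}. The corollary shows that, in this model, no fixed number of additional gradient moments can replace that solve when $n$ is large.

\section{Conclusions}\label{secclu}
We have determined how far weight-independent quadratic termination extends. With $p+1$ weighted inner products per iteration, it stops at dimension $p$. For $n$ much larger than $p$, the best rule needs about $0.535\,n^2/p$ iterations to double the number of correct digits. The auxiliary vector of Huang, Dai, Liu and Zhang reduces this to about $n$, and no rule that uses it in this model does asymptotically better.

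Two questions remain open. Our bounds do not match when $p$ is comparable to $n$. Also, for exact inner products, Theorem~\ref{thritz} concerns a fixed number of steps in the limit $\varepsilon\to0$. We have not proved that the same bound on the $R$-order then holds along the whole trajectory from almost every starting point.

\end{document}
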